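\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{definition}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\bm{x}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Regret Transfer Bound for\\ Regression with Cost-based Rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In regression with cost-based rejection, a model either predicts and pays its squared error, or abstains and pays a given cost. Cheng et al.\ (2023) introduced a surrogate loss for this problem and bounded the target regret in terms of the surrogate regret. Existing derivations of this bound rely on regret bounds for classification. In this paper, we prove it directly from one inequality that is linear in the risks. Linearity lets us replace the regressor by the conditional mean at the outset, after which it suffices to overwrite each wrong rejection score by a constant of the correct sign. The bounds for the hinge, sigmoid, square, and logistic losses follow by choosing that constant, and all four have optimal coefficients. We also show by example that the minimum in the original statement must be read as the maximum found in its proof, and that the sigmoid loss must be normalized as in that proof.
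\end{abstract}

\section{Introduction}
A predictor that may abstain can trade a large error for a known cost. This idea goes back to Chow \cite{chow} in classification. For regression with the squared error, Zaoui et al.\ \cite{zaoui} showed that the best rule predicts the conditional mean and abstains when the conditional variance is too large.

Cheng et al.\ \cite{cheng} studied how to learn this rule under instance-dependent costs, a setting they called \emph{regression with cost-based rejection} (RcR). They train a regressor and a rejector together, using the squared error and the cost as the weights of a binary classification loss. Their strongest guarantee linking this surrogate to the target is the \emph{regret transfer bound} \cite[Theorem 8]{cheng}, which says quantitatively that a nearly optimal pair for the surrogate is nearly optimal for RcR. Mao et al.\ \cite{mao} extended such bounds to several experts and restricted hypothesis classes. Li et al.\ \cite{li} analyzed a two-stage alternative, and Liu et al.\ \cite{liu} recently obtained linear bounds for jointly trained classifiers and routers.

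The difficulty in the regret transfer bound is that the weights of the binary problem depend on the regressor. A decision that is right for the current regressor may be wrong for the optimal one. The proof in \cite{cheng} handles this through four cases, with the binary regret bounds of \cite{zhang,bartlett} as an ingredient, and the theorem in \cite{mao} takes a classification regret bound as a hypothesis.

In this paper, we remove the dependence on the regressor before examining any decision. The surrogate risk minus a suitable multiple of the target risk is still a least squares objective with non-negative weights, so the conditional mean minimizes it. What remains is a comparison with one explicit rejector. The contributions are the following:
\begin{itemize}
\item We prove a linear inequality between the surrogate regret, the target risk, and the Bayes risk. The proof (Appendix~\ref{app:linear}) uses no classification regret bound, no minimizer of a binary loss, and no Jensen's inequality.
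\item We deduce the regret transfer bound for all four losses of \cite[Theorem 8]{cheng} by substitution (Appendix~\ref{app:transfer}), under the same assumptions and with equal or smaller constants.
\item We give one example which shows that these constants are optimal and that two corrections to the printed statement are necessary.
\end{itemize}

\section{Preliminaries}
This section fixes notation for the squared error and for binary losses. All functions are measurable, and risks are minimized over all measurable functions.

\subsection{Ordinary Regression}
Let $(\x,y)$ be a random example in $\mathcal{X}\times\mathbb{R}$ with $\E[y^2\mid\x]<\infty$ almost surely. For a regressor $h:\mathcal{X}\to\mathbb{R}$, write
\[
h^\star(\x)=\E[y\mid\x],\qquad v(\x)=\mathrm{Var}(y\mid\x),\qquad a_h(\x)=\E[(h(\x)-y)^2\mid\x].
\]
We usually drop the argument $\x$. Expanding the square gives
\begin{equation}\label{eq:bv}
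a_h=v+(h-h^\star)^2\ge v=a_{h^\star}.
\end{equation}

\subsection{Binary Classification Losses}
A binary loss $\ell(t,z)\ge0$ evaluates a score $t\in\mathbb{R}$ against a label $z\in\{-1,+1\}$.

\begin{definition}[Classification calibration \cite{bartlett}]\label{def:cal}
The loss $\ell$ is classification-calibrated if, for all distinct $p,q\ge0$, the infimum of $p\,\ell(t,+1)+q\,\ell(t,-1)$ over $\{t:t(p-q)\le0\}$ is strictly larger than its infimum over $\mathbb{R}$.
\end{definition}

The regret transfer bound concerns margin losses $\ell(t,z)=\phi(zt)$ with $\phi\ge0$. We need only that
\begin{equation}\label{eq:cond}
\phi(-t)\ge\phi(0)\quad\text{and}\quad \phi(t)+\phi(-t)\ge2\phi(0)\qquad\text{for all }t\ge0.
\end{equation}
This holds for the hinge loss $\max\{0,1-t\}$, the square loss $(1-t)^2$, the logistic loss $\log(1+e^{-t})$, and the sigmoid loss $2/(1+e^t)$. The first inequality is evident in each case. The second is an equality for the sigmoid loss and follows from convexity for the others.

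\section{Regression with Cost-based Rejection}
Let $c:\mathcal{X}\to[0,\infty)$ be the rejection cost. A rejector $r:\mathcal{X}\to\mathbb{R}$ accepts $\x$ if $r(\x)>0$ and rejects it otherwise. After conditioning on $\x$, the target risk of a pair $(h,r)$ is
\begin{equation}\label{eq:risk}
R(h,r)=\E\big[a_h\,\I[r>0]+c\,\I[r\le0]\big].
\end{equation}

\subsection{Bayes Optimal Solution}
The value of $R^*=\inf_{h,r}R(h,r)$ is known.

\begin{thm}[\cite{zaoui,cheng}]\label{thm:bayes}
We have $R^*=\E[\min\{v,c\}]$, and the pair $(h^\star,c-v)$ attains this value.
\end{thm}

Appendix~\ref{app:bayes} recalls the one-line proof.

\subsection{Surrogate Loss Function}
The surrogate loss of \cite{cheng} is $\psi=(h(\x)-y)^2\ell(r(\x),-1)+c(\x)\ell(r(\x),+1)$. Its risk is
\begin{equation}\label{eq:sur}
R^\psi(h,r)=\E\big[a_h\,\ell(r,-1)+c\,\ell(r,+1)\big],
\end{equation}
and we put $R^{\psi*}=\inf_{h,r}R^\psi(h,r)$. This infimum need not be attained.

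\section{Theoretical Analysis}
We begin with the qualitative guarantees for exact minimizers. We then state the linear inequality and the regret transfer bound, whose proofs do not depend on those guarantees.

\subsection{Regressor-Consistency and Rejector-Calibration}
For completeness, we collect Theorems 5--7 of \cite{cheng} in one statement.

\begin{thm}[\cite{cheng}]\label{thm:cons}
Let $\ell\ge0$ be any binary loss.
\begin{enumerate}
\item[(i)] Fix $r$, and let $h$ minimize $R^\psi(\cdot,r)$ with finite value. Then $h=h^\star$ almost surely on $\{\ell(r,-1)>0\}$. This set is all of $\mathcal{X}$ if $\ell>0$, and it contains every accepted instance if $\ell$ is classification-calibrated.
\item[(ii)] Let $\ell$ be classification-calibrated, and let $r$ minimize $R^\psi(h^\star,\cdot)$ with finite value. Then $\sign(r)=\sign(c-v)$ almost surely on $\{c\ne v\}$.
\end{enumerate}
\end{thm}

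The argument, given in Appendix~\ref{app:cons}, is essentially that of \cite{cheng}. The conclusions carry over to hypothesis classes that contain an unrestricted minimizer. Li et al.\ \cite{li} pointed out that a condition of this kind is needed.

\subsection{Linear Inequality and Regret Transfer Bound}
All of our bounds come from the next theorem.

\begin{thm}\label{thm:linear}
Let $\phi\ge0$ satisfy \eqref{eq:cond}, and let $\E[a_h+c]<\infty$. For any $s\in\mathbb{R}$, put $\alpha=\phi(0)-\phi(s)$ and $\beta=\phi(-s)-\phi(0)$. Then every rejector $r$ satisfies
\begin{equation}\label{eq:linear}
R^\psi(h,r)-R^{\psi*}\ \ge\ \alpha\,R(h,r)-\beta\,R^*.
\end{equation}
\end{thm}

We prove this in Appendix~\ref{app:linear}. For the hinge loss, $s=1$ gives $\alpha=\beta=1$, so \eqref{eq:linear} is already the desired bound. Other choices of $s$ handle the other losses.

\begin{thm}[Regret transfer bound]\label{thm:transfer}
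If $a_h\le M$ and $c\le C$ almost surely, then every rejector $r$ satisfies
\[
R(h,r)-R^*\le\xi\big(R^\psi(h,r)-R^{\psi*}\big),\qquad
\xi(u)=\begin{cases}
u&\text{hinge or sigmoid loss},\\
\sqrt{(M+C)u}&\text{square loss},\\
\sqrt{2(M+C)u}&\text{logistic loss}.
\end{cases}
\]
If only $\E[a_h+c]<\infty$ is assumed, the same bounds hold with $R(h,r)+R^*$ in place of $M+C$.
\end{thm}

The substitutions are carried out in Appendix~\ref{app:transfer}. Theorem~\ref{thm:transfer} implies \cite[Theorem 8]{cheng} once that statement is made to agree with its own proof in two places.

First, for the square and logistic losses, the statement prints $\xi(u)=\min\{2u,2\sqrt{(M+C)u}\}$, whereas the proof \cite[Appendix C.1]{cheng} ends with the \emph{maximum}. Our $\xi$ is at most the second term, and hence at most the maximum.

Second, that proof treats the sigmoid loss as having $\phi(0)=1$, as we do. The experiments in \cite{cheng} use $1/(1+e^t)$, which halves the surrogate regret and therefore has $\xi(u)=2u$. Section~\ref{sec:tight} shows that the statement is false without either correction.

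Theorem~\ref{thm:linear} also reaches beyond these four losses. Since $\alpha\le\beta$ and $R(h,r)+R^*\le M+C$ (see Appendix~\ref{app:regret}), rearranging \eqref{eq:linear} gives the transfer function
\[
\xi(u)=\inf_{s:\,\alpha+\beta>0}\frac{2u+(\beta-\alpha)(M+C)}{\alpha+\beta}.
\]
If $\phi'(0)<0$, then $(\beta-\alpha)/(\alpha+\beta)\to0$ as $s\downarrow0$, so $\xi(u)\to0$ as $u\to0$. A convex $\phi$ is classification-calibrated exactly when $\phi'(0)$ exists and is negative \cite{bartlett}, and it then satisfies \eqref{eq:cond}. Thus every non-negative convex calibrated margin loss is covered.

\section{Tightness and Comparison}
We now test the bounds on an example and compare the proof with earlier ones.

\subsection{Tightness of the Bounds}\label{sec:tight}
\begin{thm}\label{thm:tight}
For all $p\ge q\ge0$, there are a distribution, a cost, and a pair $(h,r)$ such that $a_h\equiv q$, $c\equiv p$, $R(h,r)=p$, $R^*=q$, and the surrogate regret equals the supremum over $s$ of the right side of \eqref{eq:linear}.
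\end{thm}

The construction is in Appendix~\ref{app:tight}. It shows that \eqref{eq:linear} gives the best possible lower bound on the surrogate regret in terms of $R(h,r)$ and $R^*$.

Take $p=1+\delta$ and $q=1-\delta$ with $0<\delta<1$. Then $M+C=2$, the target regret is $2\delta$, and the surrogate regret $u$ is as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Loss & Best $s$ & $u$ & $\xi(u)$ in Theorem~\ref{thm:transfer}\\
\midrule
Hinge & $1$ & $2\delta$ & $2\delta$\\
Sigmoid & $s\to\infty$ & $2\delta$ & $2\delta$\\
Square & $\delta$ & $2\delta^2$ & $2\delta$\\
Logistic & $\log(p/q)$ & $p\log p+q\log q=\delta^2+O(\delta^4)$ & $2\delta+O(\delta^3)$\\
\bottomrule
\end{tabular}
\end{center}
Hence no coefficient in Theorem~\ref{thm:transfer} can be lowered. In the last two rows, $2u<2\delta$ for small $\delta$, which refutes the printed minimum. For the loss $1/(1+e^t)$ we get $u=\delta$, which refutes $\xi(u)=u$ under that normalization.

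\subsection{Comparison with Earlier Proofs}
The proof in \cite[Appendix C.1]{cheng} distinguishes four cases by the sign of $r$ and the order of $a_h$, $v$, and $c$. It works with the optimal scores for both pairs of weights, $(v,c)$ and $(a_h,c)$. Three cases invoke a binary regret bound. The fourth needs the minimal conditional risk in closed form and, for the logistic loss, a further chain of logarithmic estimates. Jensen's inequality is then invoked to pass to expectations.

Mao et al.\ \cite[Section 3]{mao} give a reduction in a more general setting. For one expert, a uniformly bounded regression loss, and a classification loss that dominates the zero-one loss, it converts an assumed classification bound of order $u^\gamma$ into a bound $\max\{u,Ku^\gamma\}$ with an explicit constant $K$. A complete proof along this route consists of the reduction together with a classification bound for each loss.

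In our proof, $a_h$ disappears in the first step and is never compared with $c$. The only distinction left is whether the decision is right or wrong. The pointwise inequality is linear, so it can be integrated as it stands, and the choice of loss enters only afterwards.

Several ingredients are known. That the conditional mean is optimal for every fixed rejector appears in \cite{cheng} for $R^\psi$ and in \cite{li} for $R$. Our first step applies this to the \emph{difference} $R^\psi-\alpha R$. That a score of the wrong sign is no better than the score $0$ is standard for convex calibrated losses \cite{zhang,bartlett}, and maximizing \eqref{eq:linear} over $s$ yields a rescaled form of the transform of Bartlett et al.\ \cite{bartlett}. For fixed example-dependent weights, regret bounds were given by Scott \cite{scott}. Finally, the ratio $(R-R^*)^2/(R+R^*)$ in Appendix~\ref{app:transfer} has the form of a triangular discrimination, which Foster and Krishnamurthy \cite{foster} used to prove small-loss bounds in cost-sensitive classification.

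\section{Conclusion}
We derived the regret transfer bound for regression with cost-based rejection from one linear inequality. Its proof replaces the regressor by the conditional mean and resets the wrong scores to $\pm s$. The same argument gives optimal constants and extends to unbounded errors and costs with finite mean.

\begin{thebibliography}{10}
\bibitem{bartlett} P.~L. Bartlett, M.~I. Jordan, and J.~D. McAuliffe. Convexity, classification, and risk bounds. \emph{Journal of the American Statistical Association}, 101(473):138--156, 2006.
\bibitem{cheng} X.~Cheng, Y.~Cao, H.~Wang, H.~Wei, B.~An, and L.~Feng. Regression with cost-based rejection. In \emph{NeurIPS}, 2023. arXiv:2311.04550.
\bibitem{chow} C.~K. Chow. On optimum recognition error and reject tradeoff. \emph{IEEE Transactions on Information Theory}, 16(1):41--46, 1970.
\bibitem{foster} D.~J. Foster and A.~Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. In \emph{NeurIPS}, 2021.
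\bibitem{li} X.~Li, S.~Liu, C.~Sun, and H.~Wang. When no-rejection learning is consistent for regression with rejection. In \emph{AISTATS}, 2024. arXiv:2307.02932.
\bibitem{liu} S.~X. Liu, F.~Regol, A.~Valkanas, P.~Rebeschini, and M.~Coates. Bayes-consistent losses for adaptive inference in classification. arXiv:2610.39709, 2026.
\bibitem{mao} A.~Mao, M.~Mohri, and Y.~Zhong. Regression with multi-expert deferral. In \emph{ICML}, 2024. arXiv:2403.19494.
\bibitem{scott} C.~Scott. Surrogate losses and regret bounds for cost-sensitive classification with example-dependent costs. In \emph{ICML}, 2011.
\bibitem{zaoui} A.~Zaoui, C.~Denis, and M.~Hebiri. Regression with reject option and application to kNN. In \emph{NeurIPS}, 2020. arXiv:2006.16597.
\bibitem{zhang} T.~Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. \emph{Annals of Statistics}, 32(1):56--85, 2004.
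\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:bayes}}\label{app:bayes}
By \eqref{eq:bv}, the integrand of \eqref{eq:risk} is at least $\min\{v,c\}$, with equality for $(h,r)=(h^\star,c-v)$. \qed

\section{Proof of Theorem \ref{thm:cons}}\label{app:cons}
(i) By \eqref{eq:bv}, we have $R^\psi(h,r)=R^\psi(h^\star,r)+\E[(h-h^\star)^2\ell(r,-1)]$, so the last term vanishes at a minimizer. If $\ell$ is calibrated, Definition~\ref{def:cal} with $(p,q)=(0,1)$ gives $\ell(t,-1)>0$ for all $t\ge0$.

(ii) Choose a countable set $T$ of scores whose pairs $(\ell(t,-1),\ell(t,+1))$ are dense among all such pairs. For each $t\in T$, the instances where $t$ has smaller conditional risk than $r(\x)$ form a null set, since otherwise resetting $r$ to $t$ on them would lower the risk. Hence, almost surely, $r(\x)$ minimizes $v\,\ell(t,-1)+c\,\ell(t,+1)$ over $t\in\mathbb{R}$. Where $c\ne v$, Definition~\ref{def:cal} then forces $r\cdot(c-v)>0$. \qed

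\section{Proofs of the Linear Inequality and the Regret Transfer Bound}\label{app:regret}

\subsection{Proof of Theorem \ref{thm:linear}}\label{app:linear}
\begin{proof}
We may assume $R^\psi(h,r)<\infty$. From $\phi\ge0$ and \eqref{eq:cond}, we have $\alpha\le\phi(0)$ and $\alpha\le\beta$.

\emph{Replace the regressor.} In $R^\psi(h,r)-\alpha R(h,r)$, the function $a_h$ carries the weight $\phi(-r)-\alpha\I[r>0]$. This weight is non-negative, because $\phi(-r)\ge\phi(0)\ge\alpha$ when $r>0$. By \eqref{eq:bv}, it therefore suffices to prove \eqref{eq:linear} for $h=h^\star$.

\emph{Reset the wrong scores.} At each $\x$, let $p$ be the cost of the decision taken by $r$ and $q$ the cost of the other decision. That is, $(p,q)=(v,c)$ if $r>0$, and $(p,q)=(c,v)$ otherwise. Put $r'=r$ where $p\le q$, and $r'=s\cdot\sign(c-v)$ where $p>q$. We claim that the conditional surrogate risk $S(t)=v\phi(-t)+c\phi(t)$ satisfies
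\begin{equation}\label{eq:point}
S(r)-S(r')\ge\alpha p-\beta\min\{p,q\}.
\end{equation}
Where $p\le q$, this reads $0\ge(\alpha-\beta)p$, which is true. Where $p>q$, we have $S(r')=p\phi(s)+q\phi(-s)$, and \eqref{eq:cond} gives
\[
S(r)=(p-q)\,\phi(-|r|)+q\,\big(\phi(-|r|)+\phi(|r|)\big)\ge(p+q)\,\phi(0).
\]
Subtracting yields $S(r)-S(r')\ge\alpha p-\beta q$, as claimed.

Taking expectations in \eqref{eq:point} proves \eqref{eq:linear}, since $\E[S(r)]=R^\psi(h^\star,r)$, $\E[S(r')]\ge R^{\psi*}$, $\E[p]=R(h^\star,r)$, and $\E[\min\{p,q\}]=R^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:transfer}}\label{app:transfer}
\begin{proof}
Write $R=R(h,r)$ and $u=R^\psi(h,r)-R^{\psi*}$. We may assume $R>R^*$.

For the hinge loss, $s=1$ gives $\alpha=\beta=1$. For the sigmoid loss, $\alpha=\beta\to1$ as $s\to\infty$. In both cases \eqref{eq:linear} gives $u\ge R-R^*$.

The other two losses satisfy $\phi(t)\le\phi(0)-\kappa t+\rho t^2$ for all $t$. Here $(\kappa,\rho)=(2,1)$ for the square loss, and $(\kappa,\rho)=(\frac12,\frac18)$ for the logistic loss, which has $\phi'(0)=-\frac12$ and $\phi''\le\frac14$. Thus $\alpha\ge\kappa s-\rho s^2$ and $\beta\le\kappa s+\rho s^2$, and \eqref{eq:linear} gives
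\[
u\ \ge\ \max_{s\in\mathbb{R}}\big\{\kappa s(R-R^*)-\rho s^2(R+R^*)\big\}=\frac{\kappa^2}{4\rho}\cdot\frac{(R-R^*)^2}{R+R^*}.
\]
The factor $\kappa^2/(4\rho)$ is $1$ for the square loss and $\frac12$ for the logistic loss. Finally, if $a_h\le M$ and $c\le C$, then
\[
R+R^*\le\E[\max\{a_h,c\}]+\E[\min\{a_h,c\}]=\E[a_h+c]\le M+C.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:tight}}\label{app:tight}
Let $y$ be independent of $\x$ with mean $0$ and variance $q$, and take $c\equiv p$, $h\equiv0$, and $r\equiv0$. Every instance is rejected, so $R(h,r)=p$, while $R^*=q$. By \eqref{eq:bv} and \eqref{eq:sur},
\[
R^\psi(h,r)-R^{\psi*}=(p+q)\phi(0)-\inf_{s}\big\{p\phi(s)+q\phi(-s)\big\}=\sup_s\{\alpha p-\beta q\}.
\]
For continuous $\phi$, the rejectors $r\equiv-\epsilon$ give the same values as $\epsilon\downarrow0$, so the conclusions of Section~\ref{sec:tight} do not depend on how the score $0$ is treated. \qed

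\section{Limitations}
As in \cite[Theorem 8]{cheng}, regrets are measured against all measurable pairs. We do not reprove the multi-expert or class-dependent bounds of \cite{mao}. Nor do we revisit the estimation error bound \cite[Theorem 9]{cheng}, which is a separate uniform convergence result. Any such bound on the surrogate regret can be substituted into Theorem~\ref{thm:transfer}.

\end{document}
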